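# Token-Level Generalization to New Documents for Smoothed Minimum Description Length Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-level compression bounds divide the size of a language model by the number of training tokens rather than the much smaller number of documents. However, they only control the loss on contexts that occur in the training set. We ask when the same rate holds on new documents, assuming only that documents are IID.

We prove that it holds for every model that minimizes the two-part description length of the corpus under the Solomonoff prior, once the model is smoothed by averaging a fixed learner over its own synthetic text. For a $K$-bit model and $m$ tokens, the risk on new documents exceeds the empirical risk $\hat R$ by at most $2\sqrt{\hat RK/m}+4K/m$, plus a remainder that does not depend on the model. The prior and this smoothing are uncomputable. For a finite class that contains the source, a finite variant attains the minimax rate $K/m$ while storing a single member of the class.

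Some hypothesis on the model is necessary. We construct weights that have a non-vacuous token-level bound and carry no information about 99% of new documents. Minimizers of a more heavily regularized objective lie in between: on average over a random source and with the best decoder, they generalize when their size exceeds the number of documents by a small power of the document length.

## 1 Introduction

A compression bound explains generalization by comparing the size of a model with the size of its training set. For a corpus of $n$ documents with $L$ tokens each, the classical bound uses $n$ [12]. Lotfi et al. [13] use martingales to replace $n$ by the token count $m=nL$, and obtain non-vacuous bounds for models as large as LLaMA2-70B. The distinction matters. A model with 7 billion two-bit weights has about $0.01$ bits per token of a 1.2 trillion token corpus. If documents average a thousand tokens, it has about $12$ bits per document.

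This gain comes with a change in the quantity being bounded. The token-level bound resamples one next token after each *training* context, and says nothing about new contexts. Lotfi et al. point this out, and close by asking for bounds that exploit both the independence between documents and the dependent structure within them.

Such a bound faces two obstacles. First, a model with a few bits per document can store a hash filter that recognizes its training documents, and can predict badly on everything else. Second, the known general method for learning at the token rate is a Bayesian mixture, which keeps the corpus or one weight per hypothesis. It does not explain what a single compressed model knows.

We show that optimal compression, followed by a suitable smoothing, overcomes both obstacles. Our contributions are as follows:

- In Section 4.1, we prove a token-level bound on **new documents** for smoothed minimum description length (MDL) models under the Solomonoff prior. It holds for every distribution over documents, without mixing or realizability assumptions.
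- In Section 4.2, we give the underlying principle. For every computable learner, averaging over synthetic corpora from the MDL model is nearly as good as training on a fraction of the real corpus. This holds on every test distribution.
- In Section 4.3, we show that a finite class containing the source can be learned at the minimax rate by storing one of its members.
- In Section 5.1, we show that for arbitrary models, no post-processing of the weights extends the token-level bound to new documents.
- In Section 5.2, we treat objectives that penalize size more heavily than MDL, on average over a random source. Their minimizers beat the document count by a small power of $L$. We do not obtain the full token rate in this case.

These results are information-theoretic. We give no efficient algorithm and do not certify a deployed model.

## 2 Related Work

**Compression bounds for language models.** Following [12, 13], Finzi et al. [4] sharpen the martingale inequality, and Qiu et al. [15] shorten the model codes used in compression bounds. Our concern is the passage from training contexts to new documents. Kavian et al. [8] obtain generalization bounds for Markov sources in terms of their mixing. We allow arbitrary dependence within a document.

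**Learning long sequences.** Maximum likelihood over $2^K$ models has squared Hellinger error $O(K/n)$ in the realizable case [5], which is vacuous for $K\gg n$. In KL divergence, Xu et al. [20] give upper bounds, and lower bounds for proper learners, whose estimation terms are linear in $L$. The progressive mixture of Barron, Catoni and Yang [3, 21] has expected excess loss $K/n$ per document, and we use its analysis as an ingredient. To our knowledge, the token rate was not previously known for a predictor determined by one $K$-bit model.

**MDL and algorithmic statistics.** Classical risk bounds for two-part codes [16] are in Hellinger distance [2], and recent work treats sequential prediction with approximate minimizers [11]. Algorithmic statistics shows that data look typical under a model that compresses them optimally [6, 18]. Milovanov [14] extends this theory to samples. Our Lemma 2 is a variant of these results, proved by their covering technique. Our smoothing is a parametric bootstrap predictor in the sense of Harris [7]. The new step is an inequality that turns typicality into a risk bound at the token rate.

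## 3 Background

**Documents and risks.** Logarithms are in base 2. A document is an element of $\mathcal Z=[V]^L$, padded if necessary, where $V\ge2$. The corpus $S=(z_1,\dots,z_n)$ consists of $n\ge4$ IID documents from an arbitrary distribution $p$. We write
$$m=nL,\qquad \Lambda=L\log V,\qquad M=n\Lambda .$$
A *model* is a distribution $h$ on $\mathcal Z$ with rational probabilities. For a tuple $B$ of documents, $h(B)$ is the product of their probabilities. The risk and empirical risk, in bits per token, are
$$R(h)=\tfrac1L\,\mathbb E_{z\sim p}[-\log h(z)],\qquad \hat R(h)=-\tfrac1m\log h(S).$$
We also apply $R$ and the KL divergence to subprobability distributions. Normalizing such a distribution only lowers its risk.

**Token-level bounds.** Let $K(\cdot)$ denote prefix Kolmogorov complexity, always conditional on $n,L,V$. If the loss of each token lies in an interval of length $\Delta$, then [13] bounds the expected next-token loss on training contexts, with probability $1-\delta$, by
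$$\hat R(h)+\Delta\sqrt{\frac{K(h)\ln2+\ln(1/\delta)}{2m}}.\tag{1}$$

**Two-part codes.** The description length of the corpus under $h$, and its excess over the optimum, are
$$C(h)=K(h)-\log h(S),\qquad D(h)=C(h)-\min_g C(g).$$
An *MDL model* is any model with $D(h)=0$.

**Facts about complexity.** We use two standard results [10]. The coding theorem gives $K(x)\le-\log\mu(x)+K(\mu)+O(1)$ for every lower semicomputable $\mu$ of total mass at most one. Symmetry of information gives $K(y\mid x)\le K(x,y)-K(x)+O(\log (K(x)+2))$.

## 4 Token-Level Bounds on New Documents

### 4.1 A Bound for MDL Models

Prediction smoothing in [12, 13] mixes a model with the uniform distribution. We smooth by letting the model generate text and learning from that text.

A *learner* $q$ maps each tuple $B$ of documents to a subprobability distribution $q(\cdot\mid B)$. For an integer $2\le k\le n$, put $j=\lfloor n/k\rfloor$ and define the *replay smoothing* of $h$ by
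$$\tilde h_{q,k}(z)=\mathbb E_{B\sim h^{\otimes j}}\,q(z\mid B).\tag{2}$$
Our main theorem uses the universal learner
$$q_U(z\mid B)=\tfrac12\,2^{-K(z\mid B)}+\tfrac12V^{-L}.$$
Let $h^*$ be the uniform mixture of $\tilde h_{q_U,k}$ over $2\le k\le\sqrt n$. The map $h\mapsto h^*$ uses neither the corpus nor $p$.

**Theorem 1.** *For every $p$ and $\delta\in(0,1/2)$, the following holds with probability at least $1-\delta$. For all models $h,g$ and all integers $2\le k\le\sqrt n$,*
$$R(h^*)\le\frac{k}{k-1}\Big(\hat R(g)+\frac{kK(g)}m\Big)+\frac{D(h)}{(k-1)L}+\xi,\tag{3}$$
*where*
$$\xi=O\Big(\frac{\log(M/\delta)}{L}+\log V\sqrt{\frac{\log(n/\delta)}{n}}\Big)$$
*with a constant that depends only on the universal machine. In particular, every MDL model $h$ satisfies*
$$R(h^*)\le\hat R(g)+2\sqrt{\frac{\hat R(g)K(g)}{m}}+\frac{4K(g)}{m}+\xi\tag{4}$$
*for every model $g$, including $g=h$.*

A proof sketch and the full proof are in Appendix A.

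**Interpretation.** With $g=h$, inequality (4) has the same $\sqrt{K(h)/m}$ dependence as (1), but its left side is the loss on a new document. The two kinds of structure play separate roles. Model size is divided by the number of tokens. The number of documents enters through $\xi$, which does not involve model size. The bound is therefore informative when $n\ll K(h)\ll m$, provided $L\gg\log M$ and $n$ is large.

The freedom to choose $g$ strengthens this conclusion. If *any* compressed network has a good token-level bound, then the smoothed MDL model satisfies a corresponding bound on new documents.

**Approximate minimizers.** If $D(h)\le\Lambda$, then (4) holds with $\hat R(g)+\log V$ in place of $\hat R(g)$ under the root. We do not bound the size of an MDL model in general. However, if $p$ is itself a model with $K(p)\le M$, then with probability $1-\delta$ some $h$ has both $K(h)\le K(p)$ and $D(h)=O(\log(M/\delta))$. See Appendix A.2.

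### 4.2 Synthetic Text Can Replace the Corpus

Split the first $kj$ documents into consecutive blocks $B_1,\dots,B_k$ of size $j$, and write $q_b=q(\cdot\mid B_b)$. Call $q$ *admissible* if it is lower semicomputable and $q(z\mid B)\ge V^{-L}/2$. Any computable learner becomes admissible at a cost of one bit per document.

**Theorem 2.** *For every $p$ and $\delta\in(0,1/2)$, the following holds with probability at least $1-\delta$. For all models $h$, admissible learners $q$, integers $2\le k\le n$ and distributions $\rho$ on $\mathcal Z$,*
$$\mathrm{KL}(\rho\,\|\,\tilde h_{q,k})\le\frac{\sum_{b=1}^k\mathrm{KL}(\rho\,\|\,q_b)+D(h)+K(q)+O(\log(M/\delta))}{k-1}+2 .$$

The test distribution $\rho$ may be $p$, a downstream task, or a single document. The size of $h$ does not appear.

The idea is simple. Suppose every real block predicts some document much better than synthetic blocks do. Then the real blocks share a regularity that $h$ has missed. Describing that document once shortens the code of all $k$ blocks, so $h$ was not an optimal compressor.

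### 4.3 The Minimax Rate from One Stored Model

For a finite class, the same inequality applies without Kolmogorov complexity and without a remainder.

**Theorem 3.** *Let $\mathcal F$ be a finite set of models, $q$ any learner, and $2\le k\le n$. There is a randomized rule that maps $S$ to some $h\in\mathcal F$ such that, for every $p\in\mathcal F$,*
$$\mathbb E\,\mathrm{KL}(p\,\|\,\tilde h_{q,k})\le\frac{k}{k-1}\,\mathbb E_{B\sim p^{\otimes j}}\,\mathrm{KL}\big(p\,\|\,q(\cdot\mid B)\big).$$
*When $q$ is the progressive mixture over $\mathcal F$ and $k=2$,*
$$\mathbb E\,R(\tilde h_{q,2})\le R(p)+\frac{4\log|\mathcal F|}{m}.$$

The proof is in Appendix A.5. The learner $q$ may be arbitrarily large and may retrieve from its training set. The theorem replaces it by $\log|\mathcal F|$ stored bits, at the price of a factor of two in data and a factor of two in excess risk.

**Optimality.** Let a document consist of a uniform index $x\in[2n]$ followed by an unknown $s$-bit string $\theta_x$, so that $\log|\mathcal F|=2ns$. A new index is unseen with probability at least $1/2$. For uniformly random $\theta$, every learner therefore has expected excess risk at least $s/(2L)=\log|\mathcal F|/(4m)$. This example also shows why smoothing is needed: every member of $\mathcal F$ other than the source has infinite risk.

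## 5 Beyond MDL Models

To study all possible smoothings at once, we let the source $p$ be random with a known law. Training produces discrete *weights* $W$ from $S$, possibly using randomness. Let $Y$ be a uniformly chosen training document and $Z$ a new document.

Among all maps from weights to predictors, the smallest expected training loss per document is $H(Y\mid W)$. The smallest expected test loss is $H(Z\mid W)$. We measure their difference relative to random guessing:
$$G(W)=\frac{H(Z\mid W)-H(Y\mid W)}{\Lambda}.$$

### 5.1 A Non-Vacuous Bound Does Not Suffice

A hash filter that sabotages a model can be removed by post-processing. In the following construction, the information needed for new documents is absent from the weights.

**Theorem 4.** *There are random sources and training rules with the following parameters.*

1. *For each fixed $r\ge3$ and infinitely many $L$: $n=\Theta_r(L)$, $V\le L^{O(1)}$, the weights have $O_r(n\log L)$ bits, and $G(W)\ge L^{-1/r}$. The weights define a model for which (1) is below $\log V$, for fixed $\delta$ and large $L$.*
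2. *For each $n$: $V=607$, $L=101^n+n-1$, the weights have $O(L)$ bits, and $G(W)\ge0.49$.*

*In both cases, a document consists of a short header and a body. The header of a new document is independent of $W$. With probability at least $0.99$ over $W$ and that header, the body is conditionally uniform.*

The proof is in Appendix B. In part 1, the size of the weights divided by $m$ is $O_r(\log L/L)$, and $r$ is arbitrary. Hence no smoothing can guarantee a gap of $(K/m)^{c}\,\mathrm{polylog}(mV)$ for all $K$-bit models, for any $c>0$.

### 5.2 Minimizers of a Regularized Objective

MDL charges one bit for each bit of the model, whereas (1) typically charges more. Call $W$ *$(\lambda,D)$-optimal* if
$$\lambda H(W)+nH(Y\mid W)$$
is within $D$ of its infimum over all training rules. This is an information bottleneck objective [17], with entropy as the measure of size.

**Theorem 5.** *Let $s=\Lambda^{1/150}$ and $n\ge\Lambda/s$. For any random source, suppose that $W$ is $(\lambda,D)$-optimal with $0<\lambda\le\Lambda^{2/3}$ and $D\le n\Lambda^{-1/6}$, and that $H(W)\le sn$. Then $G(W)=O(1/s)$, with an absolute constant.*

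The proof is in Appendix C, and we have not optimized the exponent. Without the optimality hypothesis, the conclusion is false by Theorem 4 with $r>150$.

The range of $\lambda$ covers the averaged form of (1). Suppose $W$ minimizes
$$H(Y\mid W)/L+\Delta\sqrt{H(W)\ln2/(2m)}$$
for a fixed $\Delta$. Since the square root lies below its tangents, $W$ is $(\lambda,0)$-optimal for $\lambda=\Delta\sqrt{m\ln2/(8H(W))}$. This value is at most $\Lambda^{2/3}$ when $H(W)\ge n$ and $\Delta\le L^{1/6}$.

## 6 Conclusion

Tokens count as data points for new documents when the model is an optimal two-part compressor and is smoothed through its own samples. No assumption on dependence within documents is needed. Small size and low training loss alone do not suffice, whatever post-processing is applied.

Two questions remain open. One is whether regularized minimizers attain the full token rate. The other is whether replay smoothing has an efficient counterpart for neural networks.

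## Appendix A. Bounds for Replay Smoothing

*Proof sketch.* The proof of Theorem 1 has four steps:

- Define a goodness-of-fit statistic that controls the loss from replacing real blocks by synthetic ones.
- Show that on IID data, the best two-part code is nearly as short as any code.
- Show that a large value of the statistic would give a shorter code.
- Bound the risk of the universal learner on real blocks.

### A.1 The Replay Inequality

Fix $q$ and $k$, write $\tilde h=\tilde h_{q,k}$, and define
$$e(h,S)=\sum_{z:\,\tilde h(z)>0}\tilde h(z)\prod_{b=1}^k\frac{q(z\mid B_b)}{\tilde h(z)}.$$

**Lemma 1.** *We have $\mathbb E_{S\sim h^{\otimes n}}\,e(h,S)\le1$. If $h(S)>0$, then for every distribution $\rho$ with all $\mathrm{KL}(\rho\|q_b)$ finite,*
$$(k-1)\,\mathrm{KL}(\rho\,\|\,\tilde h)\le\sum_b\mathrm{KL}(\rho\,\|\,q_b)+\log e(h,S).$$

*Proof.* Under $h^{\otimes n}$, the $k$ ratios are independent and have mean one. This proves the first claim.

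For the second claim, $\tilde h\ge h(B_1)\,q_1$ is positive on the support of $\rho$. By Jensen's inequality,
$$(k-1)\mathrm{KL}(\rho\|\tilde h)-\sum_b\mathrm{KL}(\rho\|q_b)=\mathbb E_{z\sim\rho}\log\frac{\prod_bq_b(z)}{\tilde h(z)^{k-1}\rho(z)}\le\log e(h,S).\qquad\square$$

### A.2 Two-Part Codes Are Optimal on IID Data

**Lemma 2.** *For every $p$, with probability at least $1-\delta$,*
$$\min_gC(g)\le K(S)+O(\log(M/\delta)).$$

*Proof.* For nonnegative integers $a,\ell,t$, run the following process. Enumerate the corpora of complexity at most $a$. There are at most $2^a$ of them. In parallel, search for a model $g$ and at least $2^{\ell-t}$ enumerated, unmarked corpora $S'$ that all satisfy $g(S')>2^{-\ell}$. Whenever the search succeeds, append $g$ to a list, mark those corpora, and restart the search.

The list has at most $2^{a-\ell+t}$ entries. An entry is determined by its position together with $a,\ell,t$. Therefore every marked corpus has a model with
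$$C(g)\le a+t+O(\log(a+\ell+t+2)).\tag{5}$$

Let $U$ be the set of corpora that are never marked, have complexity at most $a$, and satisfy $2^{-\ell}<p(S')\le2^{1-\ell}$. A sufficiently close rational approximation $g$ of $p$ satisfies $g(S')>2^{-\ell}$ throughout the finite set $U$. If $|U|\ge2^{\ell-t}$, the search would therefore succeed again after its last success. Thus $|U|<2^{\ell-t}$, and $U$ has probability less than $2^{1-t}$.

We always have $K(S)\le M+O(1)$. Except with probability $\delta/2$, we also have $p(S)>\delta2^{-M-1}$. So only $N=O((M+\log(1/\delta))^2)$ pairs $(a,\ell)$ are relevant. Take $t=\lceil\log(4N/\delta)\rceil$ and apply a union bound. With probability at least $1-\delta$, the corpus is marked for $a=K(S)$ and its own value of $\ell$. Then (5) gives the claim. $\square$

Suppose now that $p$ is a model with $K(p)\le M$. We may restrict the search to the enumerable set of models with $K(g)\le K(p)$, and use $p$ itself in place of the rational approximation. Since $K(S)\le\min_gC(g)+O(1)$, the resulting model has $D(g)=O(\log(M/\delta))$. This proves the last claim of Section 4.1.

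### A.3 Proof of Theorem 2

**Lemma 3.** *If $q$ is admissible and $h(S)>0$, then*
$$\log e(h,S)\le C(h)-K(S)+k+K(q)+O(\log M).$$

*Proof.* Fix a model $g$, a document $z$ and an integer $0\le t\le\Lambda+1$. Approximate the function $B\mapsto2^tg(B)q(z\mid B)$ on $\mathcal Z^j$ from below, rejecting any update that would raise its total mass above one. Call the limit $\nu_{g,z,t}$. Let $B_0$ denote the $n-kj$ leftover documents, and set
$$\mu(S)=\sum_g2^{-K(g)}g(B_0)\sum_z\tilde g(z)\,\frac1{\Lambda+2}\sum_t\prod_{b=1}^k\nu_{g,z,t}(B_b).$$
This function has total mass at most one and is lower semicomputable from $q$ and $k$. The coding theorem gives
$$K(S)\le-\log\mu(S)+K(q)+O(\log n).$$

Keep only the terms with $g=h$ and $t=\lfloor-\log\tilde h(z)\rfloor$. This value of $t$ is in range because $\tilde h\ge V^{-L}/2$. No update is rejected, because the full mass is $2^t\tilde h(z)\le1$. Moreover, $2^t\ge1/(2\tilde h(z))$. Hence
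$$\mu(S)\ge\frac{2^{-C(h)-k}\,e(h,S)}{\Lambda+2}.$$
Combining the last two displays proves the lemma. $\square$

If $h(S)=0$, then $D(h)=\infty$ and Theorem 2 is trivial. Otherwise, on the event of Lemma 2, we have $C(h)-K(S)\le D(h)+O(\log(M/\delta))$. Insert this into Lemma 3 and then into Lemma 1. Since $k/(k-1)\le2$, Theorem 2 follows. $\square$

### A.4 Proof of Theorem 1

The next lemma is the usual online-to-batch argument, applied to the universal learner.

**Lemma 4.** *Let $q=q_U$. With probability at least $1-\delta$, for all $2\le k\le\sqrt n$ and all models $g$,*
$$\frac1k\sum_bR(q_b)\le\hat R(g)+\frac{kK(g)}m+\xi.$$

*Proof.* Fix $k$. For $i\le kj$, let $A_i$ be the tuple of documents that precede $z_i$ in its block. Put $f_i(z)=-\log q_U(z\mid A_i)$, which lies in $[0,\Lambda+1]$. Symmetry of information gives
$$f_i(z_i)\le K(A_i,z_i)-K(A_i)+O(\log M).$$
Sum this over a block and apply the coding theorem. For every $g$,
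$$\sum_{i\text{ in block }b}f_i(z_i)\le K(g)-\log g(B_b)+O(j\log M).\tag{6}$$

Each $f_i$ is determined by earlier documents. By Azuma's inequality, with probability at least $1-\delta/n$,
$$\sum_{i\le kj}\mathbb E_{z\sim p}f_i(z)\le\sum_{i\le kj}f_i(z_i)+(\Lambda+1)\sqrt{n\ln(n/\delta)/2}.\tag{7}$$
This event does not involve $g$.

If $i$ lies in block $b$, then $A_i$ is computable from $B_b$ and an index. Therefore $-\log q_b(z)\le f_i(z)+O(\log n)$ for every $z$. Combining this with (6) and (7) gives
$$jL\sum_bR(q_b)\le m\hat R(g)+kK(g)+O\big(n\log M+\Lambda\sqrt{n\log(n/\delta)}\big).$$
Divide by $m$. Since $R(q_b)\le2\log V$, replacing $j/n$ by $1/k$ costs at most $2k\log V/n\le2\log V/\sqrt n$. A union bound over $k$ completes the proof. $\square$

Now apply Theorem 2 with $\rho=p$ and $q=q_U$, together with Lemma 4, each at failure probability $\delta/2$. Write $\mathrm{KL}(p\|\cdot)=LR(\cdot)-H(p)$. The entropy terms leave $-H(p)/(k-1)\le0$ on the right side, which we discard. Since $h^*\ge\tilde h_{q_U,k}/\sqrt n$, we obtain (3).

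To deduce (4), we may assume $\hat R(g)\le2\log V$, because $R(h^*)\le2\log V$. Put $\kappa=K(g)/m$ and $x=k-1$. When $D(h)=0$, the right side of (3) is at most
$$\hat R(g)+\hat R(g)/x+\kappa x+3\kappa+\xi .$$
The choice $x=\lfloor\sqrt{\hat R(g)/\kappa}\rfloor+1$ gives (4). If this choice exceeds $\lfloor\sqrt n\rfloor-1$, use the latter value instead. Then $\kappa x$ only decreases, and $\hat R(g)/x$ is absorbed into $\xi$.

When $D(h)\le\Lambda$, the same calculation applies with $(\hat R(g)+\log V)/x$ in place of $\hat R(g)/x$. $\square$

### A.5 Proof of Theorem 3

Consider a finite zero-sum game. One player chooses $p\in\mathcal F$. The other chooses a map that sends each corpus possible under $\mathcal F$ to some $h\in\mathcal F$ with $h(S)>0$. The payoff is $\mathbb E_{S\sim p^{\otimes n}}\,e(h,S)$.

Against any prior on $p$, the second player can sample $h$ from the posterior. Then $(h,S)$ has the same law as $(p,S)$, so Lemma 1 bounds the expected payoff by one. By the minimax theorem, a single randomized rule has payoff at most one for every $p\in\mathcal F$.

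For this rule, Jensen's inequality gives $\mathbb E\log e(h,S)\le0$. The first claim is trivial if its right side is infinite. Otherwise, it follows by taking expectations in Lemma 1 with $\rho=p$.

The progressive mixture averages the Bayesian predictions made after $0,\dots,j$ documents, starting from the uniform prior on $\mathcal F$. By the chain rule, their expected KL errors sum to at most $\log|\mathcal F|$. By convexity, their average has expected error at most $\log|\mathcal F|/(j+1)$. For $k=2$, this is at most $2\log|\mathcal F|/n$, which gives the second claim. $\square$

## Appendix B. Proof of Theorem 4

*Proof sketch.* The weights and a document each supply linear equations in hidden variables. Together, these equations form cycles. A cycle contains a redundant equation exactly when a certain polynomial vanishes at the document's header. Training chooses a polynomial that vanishes at the training headers. The construction uses local decoding of Reed–Muller codes and is inspired by amortized conditional disclosure of secrets [1].

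**The source.** Let $\ell$ be prime, and let $\zeta\in\mathbb F_\ell^\times$ have order $t\ge2$. Let $V\equiv1\pmod\ell$ be prime, and let $\omega\in\mathbb F_V^\times$ have order $\ell$. Put
$$d=\ell^r,\qquad L=r+d-1,\qquad n=\binom{r+t-1}{r}-1 .$$
Draw $u_a,v_a\in\mathbb F_V$ independently and uniformly for each $a\in\mathbb F_\ell^r$. These variables specify the source. A document has a uniform header $x\in\mathbb F_\ell^r$, written with $r$ tokens, and the body
$$y_b=u_{x+\zeta b}-v_{x+b},\qquad b\in\mathbb F_\ell^r\setminus\{0\}.$$

**Training.** The polynomials in $r$ variables of degree less than $t$ form a space of dimension $n+1$. Using only the headers, choose a nonzero such polynomial $f$ that vanishes at every training header. Sample $(\hat u,\hat v)$ uniformly among the parameter values consistent with the corpus. Output
$$W=(f,w),\qquad w_a=\hat v_a-\omega^{f(a)}\hat u_a .$$
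This takes $(n+1)\log\ell+d\log V+O(1)$ bits.

**The cycles.** Fix a header $x$, and let $\hat y$ be the body computed from $(\hat u,\hat v)$. Multiplication by $\zeta$ splits the nonzero vectors into $(d-1)/t$ orbits of size $t$. On the orbit of $b$, write $a_i=x+\zeta^ib$, with indices modulo $t$. Then
$$\hat y_{\zeta^ib}+w_{a_i}=\hat u_{a_{i+1}}-\omega^{f(a_i)}\hat u_{a_i}.\tag{8}$$
As a linear map of the $t$ variables $\hat u_{a_i}$, the right side has a one-dimensional kernel if $\omega^{\sum_if(a_i)}=1$. Otherwise it is invertible.

Since $\sum_i\zeta^{ic}=0$ for $1\le c<t$, we have $\sum_if(a_i)=tf(x)$. Different orbits involve disjoint variables. Hence the full system (8) has rank $(d-1)(1-1/t)$ if $f(x)=0$, and rank $d-1$ otherwise.

**Training documents.** Every training body equals $\hat y$ and has $f(x)=0$. It therefore lies in an affine space of dimension $(d-1)(1-1/t)$ determined by $(W,x)$. Let $h_W$ choose a uniform header and then a uniform body among those allowed by (8). Its loss on each training document is
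$$r\log\ell+(d-1)(1-1/t)\log V,\tag{9}$$
which is an upper bound on $H(Y\mid W)$.

**New documents.** Condition on the training headers. The difference $\nu=(\hat u,\hat v)-(u,v)$ is uniform on a fixed linear subspace and independent of $(u,v)$. It follows that $(\hat u,\hat v)$ is uniform and independent of $\nu$. Thus $\hat u$ remains uniform given $\nu$, $w$ and the new header $x$.

The new body is $\hat y$ shifted by a function of $(\nu,x)$. It is therefore conditionally uniform on an affine space whose dimension is the rank of (8). In particular, it is fully uniform when $f(x)\ne0$. By the Schwartz–Zippel lemma, $\Pr[f(x)=0]\le(t-1)/\ell$. Comparing with (9) gives
$$G(W)\ge\frac{d-1}{L}\cdot\frac1t\Big(1-\frac{t-1}{\ell}\Big).$$

**Parameters.** For part 1, take a large prime $\ell\equiv1\pmod{100}$ and $t=(\ell-1)/100$. Linnik's theorem provides a prime $V\equiv1\pmod\ell$ with $V\le\ell^{O(1)}$. Then $n=\Theta_r(L)$ and $G(W)\ge49/\ell\ge L^{-1/r}$.

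By (9), the empirical risk of $h_W$ is at most $(1-L^{-1/r})\log V$. Mixing each next-token prediction with the uniform distribution at weight $1/L$ adds $O(1/L)$ and gives $\Delta=O(\log L)$. The complexity term of (1) is then $O_r(\log^{3/2}L/\sqrt L)$. This is $o(L^{-1/r})$ for $r\ge3$, so (1) is below $\log V$.

For part 2, take $\ell=101$, $t=2$, $V=607$ and $r=n$. Then $G(W)\ge\frac12(100/101)^2>0.49$. $\square$

## Appendix C. Proof of Theorem 5

*Proof sketch.* We construct a chain of corpora. It starts with new real documents and ends with documents generated from $W$ alone. We show three things:

- By optimality, each step reduces the information that the corpus adds to $W$.
- Every corpus in the chain predicts a training document nearly as well as $W$ does.
- The whole chain reveals little about any one training document, so the last corpus also predicts a new document.

**A consequence of optimality.** Let $T$ be a finite random variable such that the index of $Y$ is independent of $(S,W,T)$. The conditional strong functional representation lemma [9] realizes the law of $(S,W,T)$ with $T$ a function of $(S,W,U)$, where $U$ is independent of $(S,W)$ and
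$$H(T\mid W,U)\le I+\log(I+1)+4\le2I+5,\qquad I=I(T;S\mid W).$$
For each value of $U$, the pair $(W,T)$ defines a competing training rule. Comparing objectives and averaging over $U$ gives
$$I(Y;T\mid W)\le\frac{2\lambda}{n}I(T;S\mid W)+\eta,\qquad\eta=\frac{5\lambda+D}n=O(\Lambda^{-1/6}).\tag{10}$$

**The chain.** Put
$$\varepsilon_t=\Lambda^{-5/6}s^{-3t}\quad(0\le t\le6),\qquad\varepsilon_7=s^2/\Lambda,\qquad j_t=\lceil\varepsilon_tn\rceil,\qquad u_t=s/\varepsilon_t .$$
Since $n\ge\Lambda/s$, we have $1\le\varepsilon_tn\le n$. Therefore $j_t\le\min(n,2\varepsilon_tn)$ and $H(W)/j_t\le u_t$. Using fresh randomness at each step, define the following corpora:

- $T_0$ consists of $j_0$ new documents from $p$.
- For $1\le t\le6$, $T_t$ consists of $j_t$ IID draws from the conditional law of $Y$ given $(W,T_{t-1})$.
- $T_7$ consists of $j_7$ IID draws from the conditional law of $Y$ given $W$.

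**Step 1: contraction.** Let $a_t=I(Y;T_t\mid W)$ and $a_{-1}=\Lambda$. We have $I(T_0;S\mid W)\le j_0\Lambda$. For $1\le t\le6$, data processing and conditional independence give
$$I(T_t;S\mid W)\le I(T_t;T_{t-1}\mid W)\le j_ta_{t-1}.$$
By (10), $a_t\le4\Lambda^{-1/6}a_{t-1}+\eta$ for $0\le t\le6$. Consequently
$$a_t=O(\Lambda^{5/6})=O(u_t)\quad(0\le t\le6),\qquad a_6=O(\Lambda^{-1/6}).\tag{11}$$

**Step 2: prediction.** For each $t$,
$$H(T_t)\le H(W)+j_tH(Y\mid W).$$
For $t\ge1$, this holds because each document of $T_t$ has the same joint law with $W$ as $Y$ does. For $t=0$, apply the same argument to $j_0$ training documents drawn without replacement, which have the same law as $T_0$.

The documents of $T_t$, together with $Y$, are exchangeable. Their successive conditional entropies are therefore nonincreasing, so
$$H(Y\mid T_t)\le H(T_t)/j_t\le H(Y\mid W)+u_t.\tag{12}$$
For $t\le6$, it follows that
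$$I(Y;W\mid T_t)=H(Y\mid T_t)-H(Y\mid W)+a_t=O(u_t).\tag{13}$$

**Step 3: information about the corpus.** We bound each term $I(T_t;S\mid p,T_{<t})$. The term for $t=0$ is zero. For $t\ge1$, the term is at most the expected KL divergence from the sampling law of $T_t$ to any law determined by $T_{<t}$.

For $1\le t\le6$, compare with IID draws from the law of $Y$ given $T_{t-1}$. By (13), the term is at most
$$j_t\,I(Y;W\mid T_{t-1})=O(n\varepsilon_tu_{t-1})=O(n/s^2).$$

For $t=7$, compare with IID draws from
$$\pi(\cdot\mid T_6)=\tfrac12\Pr(Y=\cdot\mid T_6)+\tfrac12V^{-L}.$$
Let $Y'$ be a document of $T_7$. By Pinsker's inequality, the laws of $(Y,W,T_6)$ and $(Y',W,T_6)$ are within $\sqrt{a_6}$ in total variation. Also, $0\le-\log\pi\le\Lambda+1$. By (11) and (12), the term is at most
$$j_7\big(u_6+1+(\Lambda+1)\sqrt{a_6}\big)=O\big(ns^{21}\Lambda^{-1/6}+ns^2\Lambda^{-1/12}\big)=O(n/s^2).$$
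The chain rule now gives $I(T_7;S\mid p)=O(n/s^2)$.

**Step 4: transfer to a new document.** We use the mutual information argument of [19]. The training documents are independent given $p$, so
$$\frac1n\sum_iI(T_7;z_i\mid p)\le\frac1nI(T_7;S\mid p)=O(1/s^2).$$
By Pinsker's and Jensen's inequalities, the laws of $(T_7,Y)$ and $(T_7,Z)$ are within $O(1/s)$ in total variation. Predict $Z$ with $\frac12\Pr(Y=\cdot\mid T_7)+\frac12V^{-L}$ and apply (12). This gives
$$H(Z\mid T_7)\le H(Y\mid W)+u_7+1+O(\Lambda/s).$$
Finally, $u_7=\Lambda/s$. Since $T_7$ is generated from $W$ alone, $H(Z\mid W)\le H(Z\mid T_7)$. Hence $G(W)=O(1/s)$. $\square$
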